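# A short proof of the pointwise convergence rate of the rolling-ball frontier estimator

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – The rolling-ball method of Hall, Park and Turlach estimates the frontier of the support of a Poisson process with intensity $\nu\lambda$ in $\mathbb R^d$. Their main theorem states that its error at a point is $O_p(\nu^{-2/(d+1)})$. The conditions are that $\lambda$ be bounded away from zero on its compact support, that the frontier have Lipschitz first derivatives near the point, and that the radius be fixed and smaller than that of a ball which rolls freely there. We give a short, self-contained proof, which also yields an exponential tail bound. The ball is located by maximising a concave function, and the error is obtained by averaging over its points of contact. When the frontier is twice differentiable and $\lambda$ is continuous on its support near the point, the same argument leads to their limit distribution, in any dimension $d\ge2$.

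*MSC:* primary 62G07; secondary 60D05

*Keywords:* Alpha-shape; Concavity; Convergence rate; Frontier; Poisson process

## 1. Introduction

The convex hull of a point cloud can recover a frontier only when the support is convex. Hall, Park and Turlach [8] removed this restriction by using balls of radius $r$ in place of half-spaces. Whenever such a ball rests on $d$ data points, the simplex spanned by those points becomes a face of the estimator. Their main result, Theorem 4.1 of [8], gives the pointwise rate $\nu^{-2/(d+1)}$ for frontiers with Lipschitz first derivatives, under a free-rolling condition on $r$. Their Theorem 4.2 gives the limit distribution for twice continuously differentiable frontiers in the plane.

The proof of the rate outlined in [8] begins with a flat frontier and takes as given that some face crosses the normal. It bounds the protrusion of the corresponding ball by appeal to an extremal configuration, and then treats a curved frontier as a perturbation. In this note we replace those steps by the study of one function: the squared distance from the ball's centre to the cloud, minus its squared distance to the point of estimation. This function is a minimum of affine functions. Maximising it parallel to the tangent plane produces a face that crosses the normal, and its maximum value bounds the height of the crossing. We need not estimate the protrusion of the ball or the size or slope of the face, and flat and curved frontiers are treated together. The tools are the Poisson void probability, separation of a point from a polytope, and the intermediate value theorem.

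The faces in question are those of the alpha-shape of Edelsbrunner, Kirkpatrick and Seidel [5]. Related work includes that of Arias-Castro and Rodríguez-Casal [2], who control the edges of planar alpha-shapes through estimates of caps and angles, and that of Attali, Clémot, Dornelas and Lieutier [3] on the way alpha-complexes meet the normals of a sampled hypersurface. Pateiro-López and Rodríguez-Casal [10], and Arias-Castro, Pateiro-López and Rodríguez-Casal [1], obtain the same rate for the volume missed by the $r$-convex hull, using finite families of "unavoidable" sets. For convex hulls, pointwise limit laws are given by Gijbels et al. [7] and Jeong and Park [9], and paraboloid scaling limits by Calka, Schreiber and Yukich [4].

Several of our ingredients are borrowed. The use of one box in each orthant comes from [8], as does the parabolic rescaling. Making the condition of emptiness affine in the centre of the ball is the lifting device of computational geometry; see Edelsbrunner and Seidel [6]. Weighted averages of squared distances appear in Rajan's [11] characterisation of Delaunay simplices.

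Section 2 defines the estimator and the concave function, and Section 3 states the results. Proofs are in the appendix. The rate is proved in Section A.1; Section A.2 is needed only for the limit distribution.

## 2. Methodology

### 2.1. Rolling-ball estimator

Let $d\ge2$, and let $\mathcal X$ be a Poisson process in $\mathbb R^d$ with intensity $\nu\lambda$. Here $\lambda$ is a fixed integrable function whose support $\mathcal S$ has frontier $\mathcal F$. Place the origin at the point $P\in\mathcal F$ of estimation. Write points as $\xi=(x,z)\in\mathbb R^{d-1}\times\mathbb R$, with $e=(0,1)$ the outward normal at $P$.

An open ball is *empty* if it contains no point of $\mathcal X$, and its *contact points* are the points of $\mathcal X$ on its surface. An empty ball of radius $r$ with $d$ contact points is in *equilibrium*, and the convex hull of those points is its *face*. The estimator $\widehat{\mathcal F}$ is the union of the faces of the equilibrium balls that can be reached from outside the support. Of this last requirement we use only that a ball qualifies if it can be moved, remaining empty, to the position in which it touches $\mathcal F$ externally at $P$. The results therefore hold equally if all equilibrium balls are admitted.

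Let $(0,-D(P))$ be a point of $\widehat{\mathcal F}$ on the $z$-axis that is nearest to $P$, and put $D(P)=\infty$ if there is none. Thus $|D(P)|$ is the distance from $P$ to $\widehat{\mathcal F}$ along the normal.

We work throughout on the event, of probability 1, that

$$\begin{gathered}\text{no sphere of radius } r \text{ passes through } d+1 \text{ data points, and}\\ \text{no convex hull of fewer than } d \text{ data points meets the } z\text{-axis.}\end{gathered}\tag{2.1}$$

(Note that $d$ affinely independent points lie on at most two spheres of radius $r$, and that the $x$-components of any $d-1$ data points are almost surely linearly independent.)

### 2.2. A concave function of the centre

Suppose $\mathcal X$ is nonempty. For $c=(a,s)\in\mathbb R^{d-1}\times\mathbb R$, let $\rho(c)$ be the distance from $c$ to $\mathcal X$, and put

$$\phi(c)=\rho(c)^2-|c|^2=\min_{\xi=(x,z)\in\mathcal X}\bigl(|\xi|^2-2a\cdot x-2sz\bigr).\tag{2.2}$$

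As a minimum of finitely many affine functions, $\phi$ is continuous and concave. The minimum is attained exactly at the contact points $\xi_i=(x_i,z_i)$ of the empty ball with centre $c$ and radius $\rho(c)$. If a convex combination $\sum w_i\xi_i$ of these points equals $(0,t)$, then averaging (2.2) eliminates $a$:

$$\phi(c)=m-2st,\qquad\text{where } m=\sum w_i|\xi_i|^2.\tag{2.3}$$

## 3. Theoretical properties

We assume that:

> $\mathcal S$ is compact and $\lambda\ge\lambda_0>0$ on $\mathcal S$; near $P$, the set $\mathcal S$ is given by $z\le g(x)$, where $g(0)=0$ and $\nabla g(0)=0$; $r$ is fixed; and for some $R>r$, the open ball with centre $Re$ and radius $R$ does not meet $\mathcal S$. (3.1)

For a frontier that is smooth near $P$, these conditions follow from assumptions (4.1) of [8]. The last is the free-rolling condition, imposed only at $P$. It says that

$$|\xi|^2\ge 2Rz\qquad\text{for all }\xi=(x,z)\in\mathcal S.\tag{3.2}$$

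Our first result contains Theorem 4.1 of [8].

THEOREM 3.1. – *Assume* (3.1), *and that for some $L>0$ we have $g(x)\ge-L|x|^2$ near $0$, as is the case if $\nabla g$ is Lipschitz there. Then there are constants $B,\delta_0>0$ such that, for all $\nu>0$ and $0<\delta\le\delta_0$,*

$$\Pr\{|D(P)|>\delta\}\le 2^{d-1}\exp\bigl(-B\nu\,\delta^{(d+1)/2}\bigr).$$

*In particular, $D(P)=O_p(\nu^{-2/(d+1)})$ as $\nu\to\infty$.*

To describe the limit distribution, let $Q$ be a symmetric matrix of order $d-1$. Let $\mathcal X_0$ be a Poisson process of unit intensity on $\{(u,v)\in\mathbb R^{d-1}\times\mathbb R: v<u^{T}Qu\}$. Call $d$ points of $\mathcal X_0$ a *central cluster* if their convex hull meets the $v$-axis and there are $b\in\mathbb R^{d-1}$ and $\gamma\in\mathbb R$ such that

$$|u|^2-2b\cdot u-v\ge\gamma\qquad\text{for all }(u,v)\in\mathcal X_0,\tag{3.3}$$

with equality at those $d$ points. In other words, a translate of the paraboloid $v=|u|^2$ rests on them.

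THEOREM 3.2. – *Assume* (3.1), *that $g(x)=\frac12x^THx+o(|x|^2)$ for a symmetric matrix $H$, and that $\lambda(\xi)\to1$ as $\xi\to P$ within $\mathcal S$. Put $Q=rH$. With probability $1$, $\mathcal X_0$ has exactly one central cluster, whose convex hull meets the $v$-axis in a single point $(0,-W(Q))$. Moreover, as $\nu\to\infty$,*

$$(2r)^{(d-1)/(d+1)}\,\nu^{2/(d+1)}\,D(P)\to W(Q)\quad\text{in distribution.}$$

When $d=2$, $H$ is the curvature $p$ at $P$ and the normalisation is $(2r)^{1/3}\nu^{2/3}$. We check at the end of Section A.2 that $W(pr)$ is the variable defined recursively in [8], so this case is Theorem 4.2 of that paper. The error must be given its sign here, because for $p>0$ a face can pass above $P$; compare the negative means in Table 1 of [8]. The unsigned error has limit $|W(Q)|$. We do not consider the convex-hull case $r=\infty$, for which see [7], [9] and Theorem 4.3 of [8].

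## Appendix A

### A.1. Proof of Theorem 3.1

*Step 1: bounds for $\phi$.* Put $K=4dL$. For $0<h\le1$ and $\sigma\in\{-1,1\}^{d-1}$, define the box

$$\mathcal R_\sigma=\bigl\{(x,z):\ h\le\sigma_jx_j\le2h\ \text{ for all } j,\quad -2Kh^2\le z\le-Kh^2\bigr\}.$$

It has volume $Kh^{d+1}$. Its points satisfy $z<-L|x|^2$, so it lies in $\mathcal S$ when $h$ is small. The event $\mathcal E_h$ that every box contains a data point then satisfies

$$1-\Pr(\mathcal E_h)\le2^{d-1}\exp(-\lambda_0K\nu h^{d+1}).\tag{A.1}$$

Suppose $\mathcal E_h$ holds; the rest of the argument is deterministic. Given $a$, choose a data point in a box whose signs agree with those of $a$. For this point $a\cdot x\ge h|a|$, and so by (2.2), with $C=4(d+K^2+RK)$,

$$\phi(a,s)\le Ch^2-2h|a|\qquad\text{for all } a \text{ and all } |s|\le R.\tag{A.2}$$

On the other hand, (3.2) gives $\phi(0,s)\ge0$ for $0\le s\le R$.

*Step 2: locating the ball.* Put $s_0=r^2/R<r$. Let $\mathcal M$ be the set of $(a,s)$ such that $s_0\le s\le r$ and $a$ maximises $\phi(\cdot,s)$. By Step 1 a maximiser exists for each such $s$, and

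$$0\le\phi\le Ch^2\quad\text{and}\quad|a|\le Ch\qquad\text{on }\mathcal M.\tag{A.3}$$

As $\phi$ is continuous and concave, $\mathcal M$ is compact and its section at each height $s$ is convex. Hence $\mathcal M$ is connected: a partition into two nonempty compact sets could not split any section, and so would project to a similar partition of $[s_0,r]$.

By (A.3), $\rho^2=s^2+|a|^2+\phi$ lies between $s^2$ and $s^2+(C^2+C)h^2$ on $\mathcal M$. Thus $\rho\ge r$ where $s=r$ and, if $h$ is small, $\rho<r$ where $s=s_0$. It follows that $\rho(c)=r$ for some $c=(a,s)\in\mathcal M$.

The ball of radius $r$ centred at $c$ is empty, and can be reached from outside. Indeed $|c|^2=r^2-\phi(c)\le r^2$ and $s\ge r^2/R$, so $|c-Re|^2\le R^2-r^2$. For $0\le\theta\le1$, concavity of $\phi$ and the bound $\rho(Re)\ge R$ now give

$$\rho\{(1-\theta)c+\theta Re\}^2\ge(1-\theta)r^2+\theta R^2-\theta(1-\theta)|c-Re|^2\ge r^2.$$

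The ball therefore stays empty as its centre slides to $Re$, and from there down to $re$.

*Step 3: the height of its face.* Let $\xi_i=(x_i,z_i)$ be the contact points of this ball. The convex hull of the $x_i$ contains $0$. Otherwise some vector $b$ would satisfy $b\cdot x_i<0$ for all $i$, and moving $a$ slightly in the direction $b$ would increase $\phi$. So a convex combination of the $\xi_i$ equals $(0,t)$ for some $t$. By (2.1) there are exactly $d$ contact points, and hence $(0,t)\in\widehat{\mathcal F}$.

In (2.3) we have $m\ge0$, and also $m\ge2Rt$ by averaging (3.2). Consequently

$$Ch^2\ \ge\ \phi(c)=m-2st\ \ge\ \max\{-2st,\ 2(R-s)t\}\ \ge\ 2\min(s_0,R-r)\,|t|.$$

Thus, for all $h$ below a nonrandom threshold not depending on $\nu$, the event $\mathcal E_h$ implies $|D(P)|\le C_1h^2$, where $C_1=C/\{2\min(s_0,R-r)\}$. Taking $h=(\delta/C_1)^{1/2}$ in (A.1) proves the theorem. ∎

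### A.2. Proof of Theorem 3.2

*Step 1: uniqueness.* With probability 1, no $d+1$ points of $\mathcal X_0$ lie on a translate of $v=|u|^2$, and the $u$-components of any $d-1$ points are linearly independent. A central cluster then has unique convex weights $w_i$ with $\sum w_iu_i=0$, and all of them are positive. In particular, its convex hull meets the axis only once.

Suppose this cluster has parameters $(b,\gamma)$, and a second has parameters $(b',\gamma')$, where without loss of generality $\gamma\le\gamma'$. Summing over the first cluster,

$$\sum w_i\bigl(|u_i|^2-2b'\cdot u_i-v_i-\gamma'\bigr)=\gamma-\gamma'\le0.$$

Each term is nonnegative by (3.3), so each vanishes. The first cluster thus lies on the paraboloid of the second, and the two clusters coincide.

*Step 2: coupling.* Let $\nu\to\infty$ along any sequence. Put $\varepsilon=(2r/\nu)^{1/(d+1)}$, and rescale by

$$x=\varepsilon u,\qquad z=\varepsilon^2v/(2r).$$

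The rescaled cloud has intensity $\lambda_\nu(u,v)=\lambda\{\varepsilon u,\varepsilon^2v/(2r)\}$. On each bounded set this is eventually at most 2, and off the surface $v=u^TQu$ it converges to the indicator $\lambda_\infty$ of $\{v<u^TQu\}$.

We use the standard thinning construction. From one unit-rate Poisson process of points $(u,v,\tau)\in\mathbb R^d\times(0,\infty)$, obtain the rescaled cloud by keeping $(u,v)$ when $\tau<\lambda_\nu(u,v)$, and obtain $\mathcal X_0$ likewise from $\lambda_\infty$. Over a bounded set only finitely many points have $\tau\le2$. Hence, with probability 1, on every bounded set the rescaled cloud equals $\mathcal X_0$ for all large $\nu$.

For $h=k\varepsilon$, the boxes $\mathcal R_\sigma$ rescale to boxes that do not depend on $\nu$, lie in $\{v\le u^TQu\}$, and have volume $2rKk^{d+1}$. So with probability 1 there is an integer $k$ for which all of them contain points of $\mathcal X_0$. Also with probability 1, $\mathcal X_0$ has points with $|u|\le1$ and $v$ arbitrarily negative. Fix a realisation with all the above properties; the constants in $O(\cdot)$ may depend on it. For large $\nu$ the event $\mathcal E_{k\varepsilon}$ holds, so Section A.1 gives (A.2) with $h=k\varepsilon$, and $D(P)=O(\varepsilon^2)$.

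*Step 3: passage to the limit.* Put $t=-D(P)$, and let $c=(a,s)$ be the centre of an equilibrium ball whose face contains $(0,t)$. For large $\nu$ we have $|s|\le r+|t|\le R$, and (2.3) gives $\phi(c)\ge-2R|t|$. Together with (A.2), this shows that

$$\phi(c)=O(\varepsilon^2),\qquad a=O(\varepsilon),\qquad s^2=r^2-|a|^2-\phi(c)\to r^2.$$

Any subsequence therefore has a further subsequence along which $\phi(c)/\varepsilon^2\to\gamma$, $a/\varepsilon\to b$ and $s/r\to\kappa\in\{-1,1\}$. Dividing (2.2) by $\varepsilon^2$ and taking limits,

$$|u|^2-2b\cdot u-\kappa v\ge\gamma\qquad\text{for all }(u,v)\in\mathcal X_0.$$

The points with $|u|\le1$ and $v$ very negative rule out $\kappa=-1$. So $s\to r$, and (3.3) holds.

By (3.2) and (2.2), each contact point $\xi=(x,z)$ satisfies

$$(1-s/R)|\xi|^2\le|\xi|^2-2sz=\phi(c)+2a\cdot x=O(\varepsilon^2+\varepsilon|\xi|).$$

This gives first $|\xi|=O(\varepsilon)$ and then $z=O(\varepsilon^2)$. The rescaled contact points thus stay bounded, and along a further subsequence they are $d$ fixed points of $\mathcal X_0$. They give equality in (3.3), and their convex hull meets the $v$-axis at height $2rt/\varepsilon^2$. Hence a central cluster exists and, by Step 1, $2rD(P)/\varepsilon^2=W(Q)$ along this subsequence.

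Since the initial subsequence was arbitrary, $2rD(P)/\varepsilon^2\to W(Q)$ with probability 1 under the coupling. As $2r/\varepsilon^2=(2r)^{(d-1)/(d+1)}\nu^{2/(d+1)}$, the theorem follows. ∎

*Agreement with* [8] *when $d=2$.* Here $Q=q=pr$, and $q\le r/R<1$ by (3.2). Map each point $(u_i,v_i)$ of $\mathcal X_0$ to $(u_i,\alpha_i)$, where $\alpha_i=u_i^2-v_i$. The images form a unit-rate Poisson process above the parabola $\alpha=(1-q)u^2$. Only finitely many lie below any line, so their lower convex hull is a locally finite polygonal line. By (3.3), the central cluster corresponds to the edge of this hull that crosses $u=0$.

The recursion in Section 4 of [8] starts at the lowest vertex of the hull, and its quantity $2\beta_j$ is the slope of the chord from the current point to the $j$th. By symmetry, suppose it starts in $u>0$. At a hull vertex with abscissa $u>0$, at or to the left of the lowest one, every chord to a point further left has $\beta_j\le0$. Minimising $(u-\beta_j)^2$ over those points, as the recursion prescribes, therefore selects the largest slope, and so the next vertex of the hull. The recursion stops on traversing the edge that crosses $u=0$. Formula (4.2) of [8] is minus the $v$-intercept of the corresponding chord in the $(u,v)$-plane, which is our $W(q)$.
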